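# Restart times and the complexity of likelihood inference for Hawkes processes with inhibition and arbitrary decay rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multivariate Hawkes process with inhibition, each intensity is the positive part of a signed sum, so the likelihood depends on the times at which this sum changes sign. These times are explicit when the exponential kernels entering a component share one decay rate. In this paper we determine what this assumption is needed for.

Our first result is that, for $n$ events in dimension $d\ge2$ and arbitrary decay rates, each intensity restarts $O(n\log d)$ times, whatever the data and the parameters. Descartes' rule gives only $O(nd)$, and the bound $O(n)$ is false. Near-linear bounds also hold for sums of $q$ lagged exponentials and for power laws with a common exponent.

For all these kernels, the log-likelihood can be computed to $L$ bits in $ndq\,L^{O(1)}$ operations, for $L$-bit inputs whose intensities at the events are at least $2^{-L}$. Under the all-pairs shortest paths hypothesis, the exponent of $d$ cannot be lowered, even with a single decay rate.

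The assumption is decisive for maximising the likelihood. For polynomially bounded parameters and horizon, a global maximiser can be approximated in polynomial time under the assumption. Without it this is impossible unless $\mathrm{NP}=\mathrm{RP}$, even for data generated by a stable network in which a single component has two decay rates. Allowing polylogarithmically many exponentials per kernel restores polynomial time, with a parametric Hellinger error up to logarithmic factors.

## 1 Introduction

A Hawkes process models events whose occurrence changes the chance of later events (Hawkes, 1971). In the multivariate version, a kernel $h_{ij}$ describes the effect of component $j$ on component $i$. When the kernels are non-negative exponentials, the likelihood has a closed form, and maximum likelihood has been a standard method since Ozaki (1979).

Neuronal data also call for inhibition. Kernels may then be negative, and the intensity is the positive part of the usual linear expression (Brémaud and Massoulié, 1996). Integrating it requires the *restart times*, at which a silenced intensity becomes positive again.

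Bonnet, Martinez Herrera and Sangnier (2023) solved this problem for $h_{ij}(t)=\alpha_{ij}e^{-\beta_{ij}t}$ under the assumption $\beta_{ij}=\beta_i$. Each intensity is then monotone between events, it restarts at most once per event, and the log-likelihood of $n$ events costs $O(nd)$ operations. The assumption forces refractoriness, excitation and inhibition to act on a neuron at the same time scale. These authors name it, together with the exponential shape, as the main limitation of their method. They ask for several time scales and for lags, and they expect that removing the assumption would make estimation much slower.

In this paper we examine the three tasks involved.

1. **Counting restart times.** With arbitrary decay rates, one gap between events can contain $d$ sign changes. We prove that the average over the gaps is nevertheless $O(\log d)$, for every data set and every parameter (Theorem 3.1). No constant bound holds (Proposition 3.1).
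2. **Evaluating the likelihood.** The cost $nd$ is attained without the assumption, up to a factor polynomial in the number of bits, provided the intensities at the events exceed the working precision (Theorem 3.2). Under a standard hypothesis on shortest paths, the exponent of $d$ is optimal with or without the assumption (Theorem 3.3).
3. **Maximising the likelihood.** For polynomially bounded parameters and horizon, this takes polynomial time with one decay rate per component (Theorem 4.1). With free rates it is intractable unless $\mathrm{NP}=\mathrm{RP}$, even on data drawn from the model (Theorem 4.2). A slightly larger, concave model avoids this obstruction and loses only logarithmic factors in our error bound (Corollary 4.1).

Section 2 presents the model and earlier work. Section 3 treats restart times and the evaluation of the likelihood, and Section 4 treats estimation. Section 5 discusses the limits of the results. The proofs are in the appendices.

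## 2 The multivariate Hawkes process

### 2.1 Definition

Let $N=(N^1,\dots,N^d)$ be a point process with empty history before time $0$ and event times $(T^j_k)$. Its underlying intensities and conditional intensities are

$$
\lambda^{i\star}(t)=\mu_i+\sum_{j=1}^d\sum_{T^j_k<t}h_{ij}(t-T^j_k),\qquad \lambda^i(t)=\big(\lambda^{i\star}(t)\big)^+,
$$

where $\mu_i>0$. We observe $n$ events at distinct times in $(0,T]$. With the compensator $\Lambda^i(t)=\int_0^t\lambda^i$, the log-likelihood of a parameter $\theta=(\mu,h)$ is

$$
\ell(\theta)=\sum_{i=1}^d\ell^i(\theta),\qquad \ell^i(\theta)=\sum_k\log\lambda^i(T^i_k)-\Lambda^i(T).
$$

The term $\ell^i$ depends only on *row* $i$, that is, on $\mu_i,h_{i1},\dots,h_{id}$.

We consider two families of kernels. The first consists of sums of lagged exponentials,

$$
h_{ij}(t)=\sum_{u=1}^q\alpha_{iju}\,e^{-\beta_{iju}(t-\delta_{iju})}\,\mathbf 1_{t>\delta_{iju}},\qquad \alpha_{iju}\in\mathbb R,\ \beta_{iju}>0,\ \delta_{iju}\ge0. \tag{E}
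$$

The second consists of power laws, for which we set $q=1$ and take all lags equal to zero:

$$
h_{ij}(t)=\alpha_{ij}\beta_{ij}(1+\beta_{ij}t)^{-1-\gamma_i},\qquad \alpha_{ij}\in\mathbb R,\ \beta_{ij}>0,\ \gamma_i>0. \tag{P}
$$

The *exponential model* is (E) with $q=1$ and no lag. In that model, the following assumption is in force only where stated.

**Assumption 1.** For each $i$, the rate $\beta_{ij}=\beta_i$ does not depend on $j$.

### 2.2 Related work

Exact likelihoods with inhibition were obtained by Bonnet, Martinez Herrera and Sangnier (2021) in dimension one, and by the same authors (2023) under Assumption 1. Lemonnier and Vayatis (2014) use a fixed dictionary of exponentials and drop the positive part from the compensator. Deutsch and Ross (2022) point out that exact integration requires the roots of the underlying intensity. Brette (2007) meets the same root-finding problem when simulating integrate-and-fire neurons, and solves it one gap at a time.

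The classical bound on the zeros of an exponential sum is Laguerre's extension of Descartes' rule, which follows from Rolle's theorem (Pólya and Szegő, 1976, Part V). Expected numbers of crossings have been studied for Poisson shot noise (Biermé and Desolneux, 2012). We are not aware of an earlier bound, valid for all data, that improves on the order $nd$ obtained by applying Descartes' rule in every gap. Our proof combines Laguerre's operators with a divide-and-conquer argument. Our lower bound uses the envelopes of segments constructed by Wiernik and Sharir (1988).

Several other tools are borrowed. The evaluation algorithm adapts the hierarchical expansions of Greengard and Rokhlin (1987). Interpolation in the decay rate on dyadic ranges goes back to Rokhlin (1988). Concavity of the log-likelihood for fixed decay rates is known (Paninski, 2004). The Hellinger bound follows Barron and Cover (1991) and, for counting processes, van de Geer (1995).

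Maximum likelihood is NP-hard for Gaussian mixtures (Tosh and Dasgupta, 2018), and Pitt and Valiant (1988) showed that enlarging a model can remove a computational obstruction. To our knowledge, neither phenomenon has been established for the exponential Hawkes model.

## 3 Restart times and likelihood computation

### 3.1 Introductory example

Suppose that three components act on component $i$ with rates $1$, $2$ and $3$. For suitable amplitudes, the underlying intensity at time $t$ after the last event is

$$
1-14e^{-t}+56e^{-2t}-64e^{-3t}=(1-2e^{-t})(1-4e^{-t})(1-8e^{-t}).
$$

With no further event, the intensity restarts at $\log2$, stops at $\log4$, and restarts at $\log8$. The same construction puts $d$ zeros in one gap, which is the most that Descartes' rule allows.

Arguing gap by gap therefore gives $nd$ zeros. This ignores the fact that an event changes only one coefficient of the sum.

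### 3.2 Number of restart times

Fix $i$. The *activation times* are the $nq$ instants $T^j_k+\delta_{iju}$ at which a term enters $\lambda^{i\star}$. Let $Z_i$ be the number of zeros of $\lambda^{i\star}$ that are not activation times. Every restart time is such a zero or an activation time, so there are at most $Z_i+nq$ restart times.

**Theorem 3.1 (Restart times).** For any $n\ge1$ event times and any parameters,

$$
Z_i\le nq\,\big(\lceil\log_2(dq)\rceil+2\big)\quad\text{for kernels (E)},\qquad
Z_i\le n\,\big(\lceil\log_2 n\rceil+1\big)\quad\text{for kernels (P)}.
$$

For power laws, the gap-by-gap bound is of order $n^2$.

The proof is in Appendix A. On a block of consecutive gaps, we apply a differential operator that annihilates every term modified inside the block. The result is a single smooth function on the whole block, so Rolle's theorem can be used across event times. Merging two blocks loses at most one zero per gap, and logarithmically many rounds of merging suffice.

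The theorem bounds the length of a closed formula for the compensator. Put $\Lambda^{i\star}(t)=\int_0^t\lambda^{i\star}$, which is elementary for (E) and (P). Cut $(0,T]$ at the zeros and activation times, and let $\mathcal I_i$ be the resulting intervals on which $\lambda^{i\star}>0$. Then, for $t\le T$,

$$
\Lambda^i(t)=\sum_{(a,b)\in\mathcal I_i}\big[\Lambda^{i\star}(b\wedge t)-\Lambda^{i\star}(a\wedge t)\big],\qquad |\mathcal I_i|\le Z_i+nq+1 .
$$

The logarithm cannot be replaced by a constant. Let $\mathsf a$ be the inverse Ackermann function, which tends to infinity. The following result is proved in Appendix B.

**Proposition 3.1.** There is $c>0$ such that, for every large even $d$, some exponential model and some set of $n=d$ events satisfy $Z_1\ge c\,n\,\mathsf a(d)$.

### 3.3 Likelihood computation

Even under Assumption 1 the likelihood involves logarithms and exponentials, so computing it means computing it to a prescribed precision. An *$L$-bit number* is a multiple of $2^{-L}$ of absolute value at most $2^L$. We count bit operations on a random-access machine.

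**Theorem 3.2 (Evaluation).** Consider kernels (E) or (P). Suppose that $T$, the event times and the parameters are $L$-bit numbers, with $L\ge2$ and $1\le ndq\le2^L$. In $ndq\,L^{O(1)}$ operations, a deterministic algorithm computes, within $2^{-L}$:

1. $\lambda^{i\star}(t)$ and $\Lambda^i(t)$ for every $i$, at every event time and at $T$;
2. $\ell(\theta)$, provided that $\lambda^i(T^i_k)\ge2^{-L}$ for all $i,k$.

The algorithm is given in Appendix C. It requires no separation between decay rates or between zeros. Part 1 also supplies the transformed times used by the goodness-of-fit tests of Bonnet, Martinez Herrera and Sangnier (2023).

### 3.4 On the cost of inhibition

The *APSP hypothesis* states that, for every $\varepsilon>0$, all-pairs shortest paths in graphs with $m$ vertices and polynomially bounded integer weights cannot be computed in time $O(m^{3-\varepsilon})$.

**Theorem 3.3 (Optimality).** Under the APSP hypothesis, for no $\varepsilon>0$ can part 2 of Theorem 3.2 be carried out in $(n+d^2)\,d^{1-\varepsilon}L^{O(1)}$ operations. This holds even in the exponential model with all $\beta_{ij}=1$ and all $\alpha_{ij}\le0$.

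The proof is in Appendix D. In particular, the $O(nd)$ algorithm known under Assumption 1 is conditionally optimal in the same sense.

**Remark.** The obstruction comes from the positive part. Suppose that all $\beta_{ij}=1$ and all $\alpha_{ij}\ge0$. The total compensator is then explicit, and only one intensity is needed at each event. Group the events in batches of size $m=\lceil d^{0.91}\rceil$. Compute all intensities at the start of each batch by Strassen's matrix multiplication, and add the contributions within a batch directly. This takes $O(nd^{1.81}/m+d^{2.81}+nm)=O((n+d^2)d^{0.91})$ arithmetic operations.

## 4 Maximum likelihood estimation

### 4.1 Two polynomial-time estimators

In this section $R\ge2$ and $T\ge1$ are integers. An algorithm receives the events in chronological order and reads the binary digits of their times as needed. We use three nested parameter sets, each with arbitrary baselines $\mu_i>0$:

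- $\Theta_R$ is the exponential model with $|\alpha_{ij}|\le R$ and $1\le\beta_{ij}\le R$;
- $\Theta_R^{\mathrm c}$ is the subset of $\Theta_R$ satisfying Assumption 1;
- $\mathcal M_R\supset\Theta_R$ consists of the multi-scale kernels $h_{ij}(t)=\int_{[1,R]}e^{-\beta t}\,m_{ij}(d\beta)$, where $m_{ij}$ is a signed measure of total variation at most $R$.

The lower bound $1$ on the rates fixes the unit of time. We write $\mathcal L=\log\big(dRT(n+2)\big)$.

**Theorem 4.1 (Global maximisation).** Let $0<\varepsilon\le1$. For every data set:

1. A parameter $\hat\theta\in\Theta_R^{\mathrm c}$ with $\ell(\hat\theta)\ge\sup_{\Theta_R^{\mathrm c}}\ell-\varepsilon$ can be computed in time polynomial in $n,d,R,T$ and $1/\varepsilon$.
2. A parameter $\hat\theta$ of type (E), with no lag and $q=O\big((\mathcal L+\log\frac1\varepsilon)\log R\big)$, such that $\ell(\hat\theta)\ge\sup_{\mathcal M_R}\ell-\varepsilon$, can be computed in time polynomial in $n,d,\mathcal L$ and $\log\frac1\varepsilon$.

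When the data are generated by $\theta^0$, we measure the error by the Hellinger loss

$$
H(\theta)=\frac12\sum_{i=1}^d\int_0^T\Big(\sqrt{\lambda^i_\theta(t)}-\sqrt{\lambda^i_{\theta^0}(t)}\Big)^2dt .
$$

This loss is not divided by $T$. Its order in a regular parametric model is the number of parameters.

**Corollary 4.1.** Take $\varepsilon=1$ and round $\hat\theta$ as in Lemma E.3. There is a universal constant $C_0$ such that, for $0<\delta<1$, each of the following holds with probability at least $1-\delta$:

1. if $\theta^0\in\Theta_R^{\mathrm c}$, the first estimator satisfies $H(\hat\theta)\le C_0d^2\mathcal L+\log\frac1\delta$;
2. if $\theta^0\in\mathcal M_R$, the second estimator satisfies $H(\hat\theta)\le C_0d^2\mathcal L^3+\log\frac1\delta$.

Neither stationarity nor a positive lower bound on the intensities is required. Both results are proved in Appendix E.

### 4.2 On the role of the common decay rate

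The second estimator may return several exponentials per kernel even when $\theta^0\in\Theta_R$. Statistically this is unnecessary: the same proof shows that a rounded near-maximiser over $\Theta_R$ has loss $O(d^2\mathcal L)$. The next theorem shows that no efficient estimator with values in $\Theta_R$ comes close to this in general.

**Theorem 4.2 (Two decay rates).** Fix $C>0$ and $0<\varepsilon<1$, and put $\Delta=(d\log R)^C\,T^{1-\varepsilon}$. Suppose that a randomised algorithm runs in time polynomial in $n,d,R,T$. Suppose also that, for every $\theta^0\in\Theta_R$, given a realisation of $\theta^0$ on $(0,T]$, it returns $\hat\theta\in\Theta_R$ such that

$$
\mathbb P\Big(\ell(\hat\theta)\ge\ell(\theta^0)-\Delta\ \text{ or }\ H(\hat\theta)\le\Delta\Big)\ge\frac23 .
$$

Then $\mathrm{NP}=\mathrm{RP}$.

The conclusion persists if the guarantee is required only for networks in which the positive weights form an acyclic graph, row $1$ uses only the rates $1$ and $2$, and every other row has a single rate.

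The proof is in Appendix F. For these networks the matrix $(\|h_{ij}^+\|_1)$ has spectral radius $0$, so the usual stability condition holds. Since $\sup_{\Theta_R}\ell\ge\ell(\theta^0)$, the theorem excludes even a very coarse approximation of the maximum likelihood estimator.

In the construction, self-inhibition makes some components fire exactly once, almost simultaneously, after a common trigger. The data reveal their total effect on component $1$. Deciding which of them carries the slow part of this effect encodes a satisfiability problem.

## 5 Discussion

A common decay rate was introduced to make the compensator computable. Our results show that near-linear restart counts and near-linear evaluation both survive without it, including with several time scales, lags or power laws. What the assumption secures is a global maximisation in polynomial time within the exponential model. When it is not credible, maximising the exact likelihood over a suitable fixed dictionary of rates has both computational and statistical guarantees.

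The results have limits. The worst-case number of restart times per event lies between the orders $\mathsf a(d)$ and $\log d$, and we do not know its true order. The factor $L^{O(1)}$ has not been optimised, and we report no numerical experiments. Theorems 3.3 and 4.2 are conditional worst-case statements. The networks of Theorem 4.2 have nearly synchronous components and parameters that grow polynomially with $T$, so local optimisation may well succeed on less synchronous data. Finally, Corollary 4.1 concerns intensities, and recovering individual kernels needs further conditions.

## A Proof of Theorem 3.1

We treat two families together. For $b\in\mathbb R$ and integers $k\ge0$, let either

$$
\phi_{b,k}(t)=e^{-bt}\qquad\text{or}\qquad\phi_{b,k}(t)=(t-b)^{-p-k},
$$

where $p>0$ is fixed. A *sum of order $k$* on an open interval $I$ is a finite sum $g=\sum_bc_b\phi_{b,k}$. In the second family we require $b<\inf I$ whenever $c_b\ne0$.

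Let $Z(g,I)$ be the number of distinct zeros of $g$ in $I$, with $Z(g,I)=0$ if all coefficients vanish or $I$ is empty. For any real $s$, define

$$
D_sg=\sum_b(s-b)\,c_b\,\phi_{b,k+1}.
$$

These linear operators commute. The operator $D_s$ removes the term of index $s$ and creates no new index.

**Lemma A.1.** For every real $s$, we have $Z(g,I)\le Z(D_sg,I)+1$. Consequently, a sum with $r\ge1$ non-zero coefficients has at most $r-1$ zeros.

*Proof.* If all coefficients of $D_sg$ vanish, then $g$ has at most one term and $Z(g,I)=0$. Assume otherwise.

In the first family, $D_sg=e^{-st}(e^{st}g)'$, and Rolle's theorem applies.

In the second family, put $\nu=p+k$. Then $D_sg=g+(t-s)g'/\nu$. The continuous function $G=|t-s|^\nu g$ satisfies

$$
G'(t)=\nu\,\operatorname{sign}(t-s)\,|t-s|^{\nu-1}D_sg(t),\qquad t\ne s.
$$

Take any finite set of zeros of $g$ in $I$, and add $s$ to it if $s\in I$. The function $G$ vanishes on this set and is differentiable between its consecutive points. Rolle's theorem gives a zero of $D_sg$ between any two consecutive points.

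The last assertion follows by removing all terms but one. ∎

Now let $t_1\le\dots\le t_m<t_{m+1}=\infty$. For each $k$, let $f_k$ be a sum of order $0$ on $(t_k,\infty)$. Assume that $f_k$ and $f_{k+1}$ differ only in the coefficient of some index $b_k$. For $u\le v$, the sum

$$
F_{u,v}=D_{b_u}D_{b_{u+1}}\cdots D_{b_{v-1}}f_k
$$

does not depend on $k\in\{u,\dots,v\}$. Taking $k=u$ shows that it is a sum on all of $(t_u,\infty)$. Set $Z_{u,v}=Z(F_{u,v},(t_u,t_{v+1}))$. In particular, $Z_{k,k}=Z(f_k,(t_k,t_{k+1}))$.

**Lemma A.2.** With $r=v-u+1$,

$$
\sum_{k=u}^vZ_{k,k}\le Z_{u,v}+r\lceil\log_2r\rceil .
$$

*Proof.* Let $u\le w<v$. The sum $F_{u,v}$ is obtained from $F_{u,w}$ by applying $v-w$ operators, and from $F_{w+1,v}$ by applying $w-u+1$ operators. Lemma A.1 gives

$$
Z_{u,w}\le Z\big(F_{u,v},(t_u,t_{w+1})\big)+(v-w),
$$

$$
Z_{w+1,v}\le Z\big(F_{u,v},(t_{w+1},t_{v+1})\big)+(w-u+1).
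$$

The two intervals are disjoint, so $Z_{u,w}+Z_{w+1,v}\le Z_{u,v}+r$.

Choose $w$ so that both parts have size at most $\lceil r/2\rceil$. Since $\lceil\log_2\lceil r/2\rceil\rceil=\lceil\log_2r\rceil-1$ for $r\ge2$, the result follows by induction. ∎

*Proof of Theorem 3.1.* Let $t_1\le\dots\le t_m$ be the activation times, with $m=nq$ and ties ordered arbitrarily. Before $t_1$, the underlying intensity equals $\mu_i$ and has no zero.

For (E), let $f_k$ be $\mu_i$ plus the first $k$ activated terms. This is a sum in the first family, with a non-zero coefficient at index $0$. Hence $Z_i=\sum_kZ_{k,k}$.

Let $r\le\min(m,dq)$ be the number of distinct rates among the activated terms. Every $F_{u,v}$ has at most $r+1$ terms, so $Z_{u,v}\le r$. Split $\{1,\dots,m\}$ into $\lceil m/r\rceil$ consecutive blocks of size at most $r$. Lemma A.2 gives

$$
Z_i\le m\lceil\log_2r\rceil+r\lceil m/r\rceil\le m\big(\lceil\log_2r\rceil+2\big).
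$$

For (P), an event of type $j$ at time $s$ contributes a multiple of $(t-b)^{-1-\gamma_i}$, where $b=s-1/\beta_{ij}<s$. Let $f_k$ be the derivative of $\lambda^{i\star}$ on $(t_k,t_{k+1})$. It is a sum in the second family, with $p=2+\gamma_i$.

The sum $f_1$ has at most one term, so $Z_{1,n}=0$ and $\sum_kZ_{k,k}\le n\lceil\log_2n\rceil$. If all coefficients of $f_k$ vanish, then $\lambda^{i\star}=\mu_i$ on the $k$-th gap. Otherwise it has at most $Z_{k,k}+1$ zeros there, by Rolle's theorem. Summing over $k$ completes the proof. ∎

## B Proof of Proposition 3.1

Wiernik and Sharir (1988) construct $m$ line segments whose upper envelope has $K\ge c_0\,m\,\mathsf a(m)$ pieces. There are thus abscissas $x_1<\dots<x_K$ such that one segment is strictly highest above each $x_l$, and the highest segments above $x_l$ and $x_{l+1}$ differ.

After a small perturbation, the abscissas of the $2m$ endpoints and the $x_l$ are all distinct. After a shear and a translation, segment $k$ is the graph of a positive function $a_k-b_kt$ on $[s_k,e_k]\subset(0,\infty)$, with $b_k>0$.

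Give each segment a sign $\sigma_k$. Averaging over random signs shows that, for some choice, at least $(K-1)/2$ consecutive pairs $(x_l,x_{l+1})$ have highest segments of opposite signs.

Take $d=2m$ and $\mu_1=1$. Component $2k-1$ fires once, at $s_k$, and component $2k$ fires once, at $e_k$. Both act on component $1$ with rate $Mb_k$. Their amplitudes are $\sigma_ke^{M(a_k-b_ks_k)}$ and $-\sigma_ke^{M(a_k-b_ke_k)}$. Then

$$
\lambda^{1\star}(t)=1+\sum_{k=1}^m\sigma_k\,e^{M(a_k-b_kt)}\,\mathbf 1_{s_k<t\le e_k}.
$$

For large $M$, its sign at $x_l$ is that of the highest segment. At most $2m$ of the intervals $(x_l,x_{l+1})$ contain an event. By the intermediate value theorem, $Z_1\ge(K-1)/2-2m$. The claim follows because $\mathsf a(m)\to\infty$ and $\mathsf a(2m)=O(\mathsf a(m))$. ∎

## C Proof of Theorem 3.2

Fix $i$. On $(0,T]$, write

$$
\lambda^{i\star}(t)=\mu_i+\sum_kg_k(t-s_k)\mathbf 1_{t>s_k},
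$$

where the sum runs over the at most $nq\le2^L$ activation times $s_k<T$. These times are multiples of $2^{-L}$. Each $g_k$ is holomorphic on $\{\operatorname{Re}z>0\}$ and bounded there by $M=2^{2L}$. Put $\eta=2^{-6L}$ and $p=8L$.

**Step 1: decomposition of one term.** Consider the dyadic subintervals of $(0,2^L]$, open on the left, of length at least $\eta$. Call such an interval $I$ *far* from $s$ if $\inf I-s\ge|I|$. This property passes to dyadic subintervals. The maximal intervals far from $s_k$ partition $(s_k+\eta,2^L]$.

The parent of a maximal far interval $I$ is not far, so $|I|\le\inf I-s_k<3|I|$. There are therefore at most two maximal far intervals of each length. Their strict ancestors $J$ satisfy $|\inf J-s_k|<|J|$, so there are also at most two of these of each length. Each term thus involves $O(L)$ intervals.

**Step 2: local expansion.** On an interval $I$ far from $s_k$, with centre $c$, write $t=c+x|I|/2$ with $|x|\le1$. Since $c-s_k\ge3|I|/2$, Cauchy's inequality bounds the coefficient of $x^r$ in $g_k(t-s_k)$ by $M3^{-r}$.

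Keep the first $p$ coefficients, and approximate each within $2^{-p}/p$ by a dyadic number with $O(L)$ bits. This takes $L^{O(1)}$ operations, because the coefficients are explicit in terms of exponentials and logarithms. The resulting polynomial has uniform error at most $2M2^{-p}$ on $I$.

**Step 3: summation.** Form the binary tree made of all maximal far intervals, their ancestors, and the siblings of these intervals. It has $O(nqL)$ nodes. At each node, add the polynomials of the terms for which this node is maximal far. Put the constant $\mu_i$ at the root.

Then descend the tree. At each node, substitute $x\mapsto(x\pm1)/2$ in its polynomial and add the result to the corresponding child, in exact arithmetic. Each level adds $O(p)$ bits, so all coefficients have $O(L^2)$ bits.

The leaves now define a piecewise polynomial $P$. Outside the intervals $(s_k,s_k+\eta]$, we have

$$
|P-\lambda^{i\star}|\le2^L\cdot2M2^{-p}=2^{1-5L}.
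$$

The event times and $T$ lie outside these intervals, so this gives the required values of $\lambda^{i\star}$. Each term is omitted only on an interval of length $\eta$. Hence

$$
\int_0^T|P^+-\lambda^i|\le\int_0^T|P-\lambda^{i\star}|\le2^{1-4L}+2^LM\eta\le2^{-2L}.
$$

**Step 4: integration.** Cut the leaves at the event times and at $T$. On each piece, $P$ has degree less than $p$ and rational coefficients with $O(L^2)$ bits.

The real roots of a non-zero rational polynomial can be isolated and approximated to $b$ bits in time polynomial in its degree, its bit size and $b$ (Basu, Pollack and Roy, 2006, Chapter 10). We can therefore integrate $P^+$ on each piece, with error $2^{-2L}$ divided by the number of pieces, in $L^{O(1)}$ operations. Cumulative sums give all the required values of $\Lambda^i$.

The cost is $nq\,L^{O(1)}$ for each $i$, which proves part 1.

For part 2, apply part 1 with $4L$ in place of $L$. The error in each intensity then changes its logarithm by at most $2^{1-3L}$. Since $n,d\le2^L$, the total error is less than $2^{-L}$. ∎

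## D Proof of Theorem 3.3

In the negative triangle problem, we are given $m\times m$ integer matrices $a,b,c$ with entries in $[-W,W]$, where $1\le W\le m^{O(1)}$. We must decide whether $a_{ij}+b_{jk}+c_{ik}<0$ for some $i,j,k$. An algorithm running in time $m^{3-\varepsilon}(\log m)^{O(1)}$ would refute the APSP hypothesis (Vassilevska Williams and Williams, 2018).

We use input components $J_1,\dots,J_m$, $K_1,\dots,K_m$, and $B_r$ for $0\le r\le\log_2(2W)$. They have baseline $1$ and receive no interaction. We add $m$ target components, which have no events, with

$$
\mu_i=3W+\tfrac12,\qquad\alpha_{i,J_j}=a_{ij}-W,\qquad\alpha_{i,K_k}=c_{ik}-W,\qquad\alpha_{i,B_r}=-2^r.
$$

All rates equal $1$.

The data contain one episode for each pair $(j,k)$. In it, $J_j$, $K_k$, and the components $B_r$ given by the binary digits of $W-b_{jk}$ each fire once. They do so at distinct dyadic times within a window of length at most $1/(64W)$. Each episode is followed by a silence of length at least $\log(200W)$. Thus $d=O(m)$, $n=O(m^2\log m)$, and we can take $L=O(\log m)$. All intensities at events equal $1$.

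The total inhibition received by a target in one episode is at most $6W$. Decay within the window changes it by at most $1/8$, and earlier episodes contribute at most $1/8$ in absolute value. With $w=a_{ij}+b_{jk}+c_{ik}$, it follows that:

- $\lambda^{i\star}\ge w+3/8$ throughout episode $(j,k)$ and the following silence;
- $\lambda^{i\star}\le w+5/8$ just after the last event of the episode.

Let $S=\sum_i\int_0^T(\lambda^{i\star})^-$. If there is no negative triangle, then $S=0$. Otherwise some $\lambda^{i\star}$ is at most $-3/8$ at the start of a silence. Its slope is at most $7W$, so $S\ge(3/8)^2/(14W)>1/(200W)$.

Finally, $\ell=-S-\sum_i\Lambda^{i\star}(T)$, and

$$
\sum_i\Lambda^{i\star}(T)=T\sum_i\mu_i+\sum_j\Big(\sum_i\alpha_{ij}\Big)\sum_k\big(1-e^{-(T-T^j_k)}\big).
$$

This quantity can be computed in $(n+d^2)L^{O(1)}$ operations. Knowing $\ell$ within $2^{-L}\le1/(1000W)$ therefore decides the instance. The supposed algorithm would do so in time $m^{3-\min(\varepsilon,1)}(\log m)^{O(1)}$. ∎

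## E Proofs of Theorem 4.1 and Corollary 4.1

**Lemma E.1.** Suppose that two choices of row $i$ have underlying intensities within $\kappa$ of each other on $[0,T]$. After raising the baseline of the second by $\kappa$, its value of $\ell^i$ is at least that of the first minus $2\kappa T$.

*Proof.* The new intensity lies between the first intensity and the first intensity plus $2\kappa$. ∎

In the next two lemmas, the kernels are of type (E) with no lag, their rates lie in $[1,2R]$, and their amplitudes are bounded by an integer $A\ge1$. We use two facts.

First, $|\partial_\beta e^{-\beta t}|\le1$ for $\beta\ge1$ and $t\ge0$.

Second, put $\bar\mu=(qA+1)(n+1)$. If $\mu_i\ge\bar\mu$, then $\lambda^{i\star}\ge n+1$ everywhere, so

$$
\partial_{\mu_i}\ell^i\le\frac n{n+1}-T<0. \tag{1}
$$

**Lemma E.2.** For fixed rational rates, $\ell^i$ can be maximised within $\varepsilon$ over the baseline and the amplitudes. The time is polynomial in $n$, $d$, $q$, $\log(AT/\varepsilon)$ and the bit size of the rates. The solution has intensity at least $1/T$ at each $T^i_k$.

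*Proof.* Let $\varphi$ equal $\log$ on $[1/T,\infty)$, and extend it to the left by its tangent, which has slope $T$. Set

$$
F=\sum_k\varphi\big(\lambda^{i\star}(T^i_k)\big)-\Lambda^i(T).
$$

The underlying intensity is linear in the baseline and amplitudes. Hence $F$ is concave on the whole space, with a Lipschitz constant polynomial in $n,d,q,T$. Moreover $F\ge\ell^i$.

The sum in $F$ can be evaluated directly. The compensator can be evaluated by Theorem 3.2, since truncating its inputs to $L$ bits changes it by at most $2^{-L}$ times a polynomial in $n$, $q$, $T$ and the magnitude of the parameters.

A Lipschitz concave function that can be evaluated to any precision can be maximised within $\varepsilon$ on a rational box by the ellipsoid method. The cost is polynomial in the dimension, the bit size of the box, $\log(1/\varepsilon)$ and the logarithm of the Lipschitz constant (Grötschel, Lovász and Schrijver, 1988, Theorem 4.3.13). Apply this to $F$ on $[0,\bar\mu]\times[-A,A]^{dq}$, with tolerance $\varepsilon/2$. By (1), the maximum of $F$ on this box is at least $\sup\ell^i$.

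Now raise the baseline by $\xi=\big(1/T-\min_k\lambda^{i\star}(T^i_k)\big)^+$, with $\xi=0$ if component $i$ has no event. One term of the sum gains $T\xi$, no term decreases, and the compensator grows by at most $T\xi$. Thus $F$ does not decrease, and it now equals $\ell^i$. Using a rational number in $(\xi,\xi+\varepsilon/(2T)]$ instead of $\xi$ costs at most $\varepsilon/2$ and makes the baseline positive. ∎

*Proof of Theorem 4.1.* The rows are treated separately.

For part 1, use a rational grid for $\beta_i$ in $[1,R]$, with mesh at most $\varepsilon/(4dRT(n+1))$. Moving $\beta_i$ to the grid changes $\lambda^{i\star}$ by at most $\varepsilon/(4dT)$. By Lemma E.1, restricting to the grid lowers the supremum of $\ell^i$ by at most $\varepsilon/(2d)$. Apply Lemma E.2 at each grid point with tolerance $\varepsilon/(4d)$. Evaluate the results within $\varepsilon/(8d)$ and keep the best.

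For part 2, fix an integer $p$. For $B=1,2,4,\dots,2^{\lceil\log_2R\rceil-1}$, take the rates

$$
b_u=B(1+u/p),\qquad0\le u<p.
$$

There are $q=p\lceil\log_2R\rceil$ rates in all. Let $\beta\in[B,2B]$, and let $l_u$ be the Lagrange polynomials of the nodes $b_u$.

The $k$-th smallest of the distances $|\beta-b_u|$ is at most $kB/p$. Hence $|l_u(\beta)|\le p\binom{p-1}u\le4^p$. The interpolation remainder formula gives, for all $t\ge0$,

$$
\Big|e^{-\beta t}-\sum_ul_u(\beta)e^{-b_ut}\Big|\le\frac{t^pe^{-Bt}}{p!}\cdot p!\Big(\frac Bp\Big)^p\le\frac{p!}{p^p}\le2^{1-p}.
$$

Integrate this against $m_{ij}$. Every kernel of $\mathcal M_R$ is then within $R2^{1-p}$ of a combination of the $q$ fixed exponentials, with amplitudes at most $A=R4^p$.

Take the least $p$ such that $(n+1)R2^{1-p}\le\varepsilon/(4dT)$. Then $p=O(\mathcal L+\log\frac1\varepsilon)$. By Lemma E.1, the supremum of $\ell$ over these combinations is at least $\sup_{\mathcal M_R}\ell-\varepsilon/2$. Lemma E.2, with tolerance $\varepsilon/(2d)$ in each row, completes the proof. ∎

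**Lemma E.3 (Rounding).** From $\theta$ one can compute, in polynomial time, a parameter $\bar\theta$ with $\ell(\bar\theta)\ge\ell(\theta)-1$ whose coordinates are dyadic numbers with $O(\mathcal L+\log(qA))$ bits. If $\theta$ belongs to $\Theta_R$ or $\Theta_R^{\mathrm c}$, so does $\bar\theta$.

*Proof.* By (1), we may first cap the baselines at $\bar\mu$. Let $\tau$ be the largest power of $1/2$ for which $\kappa=\tau(1+nq(1+A))$ satisfies $2\kappa dT\le1$. Round to multiples of $\tau$: amplitudes towards zero, rates downwards and baselines upwards. The underlying intensities change by at most $\kappa$. Apply Lemma E.1. ∎

Fix a prefix-free binary code for the parameters of type (E) with no lag and dyadic coordinates. Choose it so that the code length $|\theta|$ is at most a constant times the total number of bits of the coordinates.

**Lemma E.4.** Let $\theta^0\in\mathcal M_R$. With probability at least $1-\delta$, all coded parameters satisfy

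$$
H(\theta)\le\tfrac12\big(\ell(\theta^0)-\ell(\theta)\big)+|\theta|\log2+\log\tfrac1\delta .
$$

*Proof.* The kernels are bounded, so the process does not explode. Almost surely, the true intensities are positive at their own events. For fixed $\theta$,

$$
e^{\frac12(\ell(\theta)-\ell(\theta^0))+H(\theta)}
=\prod_{i,k}\sqrt{\frac{\lambda^i_\theta(T^i_k)}{\lambda^i_{\theta^0}(T^i_k)}}\;\exp\Big(-\sum_i\int_0^T\Big(\sqrt{\lambda^i_\theta\lambda^i_{\theta^0}}-\lambda^i_{\theta^0}\Big)\Big).
$$

The right side is the value at $T$ of the stochastic exponential of

$$
\sum_i\int\Big(\sqrt{\lambda^i_\theta/\lambda^i_{\theta^0}}-1\Big)\mathbf 1_{\lambda^i_{\theta^0}>0}\,\big(dN^i-\lambda^i_{\theta^0}\,dt\big).
$$

This exponential is a non-negative local martingale started at $1$, so its expectation is at most $1$. By Markov's inequality, the claimed bound fails for $\theta$ with probability at most $\delta2^{-|\theta|}$. Sum over $\theta$ using Kraft's inequality. ∎

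*Proof of Corollary 4.1.* After rounding, both estimators satisfy $\ell(\hat\theta)\ge\ell(\theta^0)-2$. The first has code length $O(d^2\mathcal L)$. For the second, $q=O(\mathcal L^2)$ and $\log A=O(\mathcal L)$, so its code length is $O(d^2\mathcal L^3)$. Apply Lemma E.4. ∎

## F Proof of Theorem 4.2

We first record a stability property of Prony's method. It requires no bound on the amplitudes.

**Lemma F.1.** Let $u\in[1,2]$, $1\le|c_1|,|c_2|\le2$, $a_1,a_2\in\mathbb R$ and $\beta_1,\beta_2>0$. Suppose that

$$
\big|a_1e^{-\beta_1t}+a_2e^{-\beta_2t}-c_1e^{-t}-c_2e^{-2t}\big|\le\kappa\qquad\text{for }t=u,\ u+1,\ u+2,\ u+3.
$$

If $\kappa$ is below an absolute constant then, after possibly exchanging the pairs $(a_j,\beta_j)$, we have $|\beta_j-j|+|a_j-c_j|=O(\sqrt\kappa)$ for $j=1,2$. In particular, neither $a_j$ vanishes.

*Proof.* Put $x_j=e^{-\beta_j}\in(0,1)$ and $P(x)=(x-x_1)(x-x_2)$. The operator

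$$
y\mapsto y(t+2)-(x_1+x_2)y(t+1)+x_1x_2y(t)
$$

has bounded coefficients and annihilates both functions $e^{-\beta_jt}$. Hence

$$
c_1P(e^{-1})e^{-t}+c_2P(e^{-2})e^{-2t}=O(\kappa)\qquad\text{for }t=u,\ u+1.
$$

Solving this system gives $P(e^{-1})=O(\kappa)$ and $P(e^{-2})=O(\kappa)$. Each of $e^{-1}$ and $e^{-2}$ is therefore within $O(\sqrt\kappa)$ of a root of $P$, and these roots differ when $\kappa$ is small. This proves the claim for the rates. The hypotheses at $t=u$ and $t=u+1$ then form a uniformly invertible linear system for the amplitudes. ∎

We reduce from monotone one-in-three satisfiability, which is NP-complete (Schaefer, 1978). An instance is a list of triples of variables, called clauses. The question is whether some assignment makes exactly one variable true in each clause. We may assume that the instance is large, and $o(1)$ refers to $d\to\infty$, uniformly over instances.

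**Step 1: the network.** Component $1$ is a *read-out*. There is one *relay* for each variable, one *trigger* for each variable, and one trigger for each clause. A variable trigger is attached to the relay of that variable. A clause trigger is attached to the relays of its three variables.

Let $d$ be the total number of components. Fix an integer $K\ge(2C+7)/\varepsilon$, and set

$$
T=d^K,\qquad B=T^3,\qquad R=dB,\qquad\eta=d/B,\qquad\rho=d^{-2}.
$$

For large $d$, we have $\Delta\le T/d^7$ and $T\ge d^7$.

The triggers have baseline $\rho$ and receive no interaction. A relay has baseline $T^{-2}$, kernel $Re^{-Bt}$ from each trigger attached to it, and kernel $-Re^{-Bt}$ from itself. The read-out has baseline $\rho$ and acts on no component. We consider two laws, which differ only in its incoming kernels. All kernels not mentioned are zero.

- Under the *reference law* $\mathbb Q$, the kernel from trigger $a$ is $g_a$. Here $g_a(t)=e^{-t}+e^{-2t}$ for a variable trigger, and $g_a(t)=e^{-t}+2e^{-2t}$ for a clause trigger.
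- If the instance is satisfiable, fix a solution and define $\theta^0$, with law $\mathbb P$, as follows. The kernel from relay $v$ is $e^{-t}$ if $v$ is true and $e^{-2t}$ if $v$ is false. The kernel from the trigger of $v$ is the other of these two functions.

The parameter $\theta^0$ lies in $\Theta_R$ and has the structure stated in the theorem. The law $\mathbb Q$ is defined without knowing a solution.

**Step 2: the relays.** Let $\mathcal G$ be the event that:

- trigger events are more than $2\eta$ apart, and none falls in $(T-\eta,T]$;
- after each trigger event $s$, each attached relay fires exactly once in $(s,s+\eta]$;
- the relays have no other events.

The first condition fails with probability $O(\eta T)=o(1)$. Condition on trigger times that satisfy it, and consider a relay before its first failure.

Whenever it has answered all previous trigger events, each positive term in its intensity is outweighed by the negative term of the later answer. Its intensity is then at most $T^{-2}$. The probability of an extra event, over all relays, is at most $d/T$.

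While it has not yet answered a trigger event $s$, its $k$-th previous event precedes $s$ by at least $k\eta$. Since $B\eta=d$, its intensity is at least

$$
Re^{-B(t-s)}\Big(1-\sum_{k\ge1}e^{-kd}\Big)\ge\tfrac12Re^{-B(t-s)}.
$$

The integral of this bound over $(s,s+\eta]$ is at least $d/4$. The probability of any missing answer is therefore at most $3Te^{-d/4}$. Hence $\mathcal G$ has probability $1-o(1)$ under both laws.

**Step 3: the two laws are close.** Under $\theta^0$, the kernels from a trigger $a$ and from its attached relays add up to $g_a$. Delaying $e^{-bt}\mathbf 1_{t>0}$ by at most $\eta$ changes it by at most $2\eta$ in $L^1$. On $\mathcal G$, the two read-out intensities therefore differ in $L^1$ by at most $6\eta$ per trigger event.

Given the triggers and relays, the read-out is a Poisson process under both laws. The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. Thus

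$$
\|\mathbb P-\mathbb Q\|_{\mathrm{TV}}\le6\eta T+o(1)=o(1). \tag{2}
$$

Also $\mathbb E[n\mathbf 1_{\mathcal G}]=O(T/d)$, so $n\le T$ with probability $1-o(1)$.

**Step 4: isolated trigger events.** Call a trigger event $s$ *isolated* if $[s-d/2,s+5]\subset[0,T]$ and the only events in this interval are $s$ and its answers. We claim that, with probability $1-o(1)$, every trigger has at least $cT/d^3$ isolated events, for an absolute constant $c>0$. By (2), it suffices to prove this under $\mathbb Q$.

Under $\mathbb Q$, the read-out is the union of a baseline Poisson process and of independent Poisson offspring of the trigger events, with intensities $g_a$. With probability $1-O(Te^{-d})$, no offspring is delayed by more than $d$.

Divide $[0,T]$ into slots of length $3d$. Call a slot *good for $a$* if:

- it contains no baseline event of the read-out;
- it contains exactly one trigger event, which has type $a$ and position in $[2d,2d+1]$ within the slot;
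- this trigger event has no offspring.

These events are independent across slots, and each has probability at least $e^{-5}\rho$. By Chebyshev's inequality and a union bound, every $a$ has at least $cT/d^3$ good slots, except with probability $O(d^4/T)$. On $\mathcal G$, and when no offspring is delayed by more than $d$, each good slot contains an isolated event. This proves the claim.

**Step 5: decoding.** Work under $\mathbb P$, on the events of probability $1-o(1)$ obtained above. Let $\theta\in\Theta_R$ be any parameter with $H(\theta)\le T/d^4$. Declare a variable true if the rate from its relay to the read-out in $\theta$ is less than $3/2$. We show that this assignment is a solution.

Fix a trigger $a$. The windows $[s-1,s+5]$ around its isolated events are disjoint. One of them therefore satisfies

$$
\int_{s-1}^{s+5}\Big(\sqrt{\lambda^1_\theta}-\sqrt{\lambda^1_{\theta^0}}\Big)^2=O(1/d). \tag{3}
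$$

On this window, events before $s$ contribute at most $TRe^{1-d/2}=o(1)$ to either underlying intensity. On $[s-1,s]$ the true intensity is $o(1)$, so (3) forces the baseline of row $1$ in $\theta$ to be $o(1)$.

For $t\in[1,5]$, the true intensity at $s+t$ is $g_a(t)+o(1)$, which is bounded above and away from zero. Averaging (3) over $u\in[1,2]$ gives a value $u$ such that

$$
\lambda^1_\theta(s+t)=g_a(t)+o(1)\qquad\text{for }t=u,\ u+1,\ u+2,\ u+3. \tag{4}
$$

These four values are positive, so they are also the values of $\lambda^{1\star}_\theta$.

Suppose that $a$ is the trigger of a variable $v$. Up to $o(1)$, the left side of (4) is a sum of two exponentials, one from $a$ and one from relay $v$. Apply Lemma F.1 with $c_1=c_2=1$. Since the relay's delay is at most $\eta=o(1)$, its kernel has amplitude $1+o(1)$ and rate $1+o(1)$ or $2+o(1)$.

Suppose now that $a$ is a clause trigger, and that $k$ of its variables have been declared true. Its three relays contribute $ke^{-t}+(3-k)e^{-2t}+o(1)$. By (4),

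$$
\alpha_{1a}e^{-\beta_{1a}t}=(1-k)\big(e^{-t}-e^{-2t}\big)+o(1)
$$

at the four points. If $k\ne1$, then $1\le|1-k|\le2$, and this contradicts Lemma F.1 applied with one amplitude equal to zero. Hence $k=1$ in every clause.

**Step 6: conclusion.** Given an instance, simulate $\mathbb Q$ by thinning, stopping if $n>T$. Until then all intensities are $O(RT)$, so polynomially many candidate points suffice with probability $1-o(1)$. The algorithm reads polynomially many digits. Carrying out the simulation with polynomially many bits reproduces these digits except with probability $o(1)$.

Run the algorithm for its allotted time. Let $\hat\theta$ be its output, and let $\bar\theta$ be the rounding given by Lemma E.3. Decode both as in Step 5, and accept if either assignment is a solution. An unsatisfiable instance is never accepted.

For a satisfiable instance, (2) allows us to compute the acceptance probability under $\mathbb P$, up to $o(1)$. If $H(\hat\theta)\le\Delta$, Step 5 applies to $\hat\theta$. If $\ell(\hat\theta)\ge\ell(\theta^0)-\Delta$, then on the event of Lemma E.4 with $\delta=1/d$,

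$$
H(\bar\theta)\le\tfrac12(\Delta+1)+O(d^2\log d)\le T/d^4,
$$

so Step 5 applies to $\bar\theta$.

The instance is therefore accepted with probability at least $2/3-o(1)$, in time polynomial in $d$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
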